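\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\h}{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE OPTIMAL NUMBER OF PROJECTION ROUNDS FOR GENERALIZED SYLVESTER PROBLEMS WITH THIN TARGET SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Distance majorization finds the smallest ball meeting given convex sets by repeatedly projecting onto each set and enclosing the projections. One round suffices when the sets are points. We ask how many rounds are needed when each set lies in its own given flat of dimension $\Delta\ge2$. For initial distance $R$ and accuracy $\eps$, the optimal number has order $\Delta\ln(1+R/(\Delta\eps))$. It does not depend on the number of sets, the ambient dimension, or any condition number. More generally, we prove matching upper and lower bounds for every prescribed decay of the widths of the individual sets.

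\medskip
\noindent{\bf Key words.} generalized Sylvester problem; distance majorization; Nesterov's accelerated gradient method; intrinsic dimension; oracle complexity.
}

\section{Introduction}

In 1857 Sylvester \cite{syl} asked for the least circle containing a given finite set in the plane. Replacing the points by closed convex \emph{target sets} $\Omega_1,\ldots,\Omega_m\subset\R^n$, each of which must be met, gives the \emph{smallest intersecting ball problem}. An, Giles, Nam and Rector \cite{agnr} solve it by distance majorization \cite{czl}. Each round of their algorithm projects the current center onto the targets and solves a smoothed Sylvester problem for the $m$ projections. They prove convergence results and leave the rate open.

If the targets are points, one round of projections reveals the whole problem. This suggests a question: \emph{if each target is low-dimensional, or nearly so, how many rounds does the best method need?} The targets are not assumed to share any directions. Sets of dimension $\Delta$ can span $m(\Delta+1)-1$ dimensions, and the optimal center usually lies in none of their affine hulls.

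The available bounds do not answer this question. Nesterov's minimax method \cite[Section 2.3]{nes}, applied to the squared distances, finds the squared radius within $\eps^2$ in $O(R/\eps)$ rounds, where $R$ bounds the initial distance to a solution. Cutting-plane methods \cite{ny,vai} depend logarithmically on $\eps$ but pay a factor $n$. For smooth minimization, the optimal transition between these two regimes was recently found in \cite{alldim}; in our notation it has the form $n\ln(1+R/(n\eps))$. Gao, Langberg and Schulman \cite{gls} showed that the dimension of the targets controls the size of core sets for our problem. Their bounds, like the iteration bounds of Zheng and Tan \cite{zt}, are polynomial in the inverse accuracy. The closest result with logarithmic dependence is due to Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}. They minimize a sum of $m$ convex functions of $\Delta$ variables each with $O(m\Delta\ln(m\Delta/\eps))$ subgradient calls, which are made one after another.

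We prove that, for $\Delta\ge2$, the optimal number of rounds has order
\begin{equation}\label{intro1}
\Delta\,\ln\Big(1+\frac{R}{\Delta\eps}\Big).
\end{equation}
Thus the dimension of a single target takes the place of the ambient dimension, and $m$ disappears. This is a case of a general formula. If, for every $k$, each target lies within distance $a_k$ of its own given $k$-dimensional flat, then the optimal number of rounds is
\begin{equation}\label{intro2}
\sum_{k\ge1}\ln^+\frac{a_k}{k\eps}\qquad(a_1=R),
\end{equation}
up to absolute constant factors in the sum and in $\eps$.

The lower bound allows projections from arbitrary points. A projection from a distant point almost optimizes a linear function over the target, so lower bounds for local oracles \cite{ny} do not apply. The constructions for proximal oracles in \cite{ws} require the dimension to exceed the number of queries, whereas ours works for any number of queries in a fixed dimension.

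Section 2 fixes the model. Section 3 shows that the points that can still be optimal always lie near one low-dimensional flat. Section 4 turns this fact into an algorithm, and Section 5 proves that the algorithm is optimal. Section 6 derives \eqref{intro1} and gives examples.

\section{Problem Formulation and Tools of Convex Geometry}

We write $\B$ for the closed Euclidean unit ball, $d(x;Q)$ for the distance from $x$ to a nonempty closed convex set $Q$, and $\Pi(x;Q)$ for the projection. Recall that $p=\Pi(y;Q)$ if and only if
\begin{equation}\label{proj}
p\in Q\quad\text{and}\quad\la y-p,q-p\ra\le0\ \text{ for all }q\in Q.
\end{equation}
For nonempty closed convex sets $\Omega,\Omega_1,\ldots,\Omega_m\subset\R^n$, consider the problem
\begin{equation}\label{prob}
\text{minimize }\D(x):=\max_{1\le i\le m}d(x;\Omega_i)\ \text{ subject to }x\in\Omega,
\end{equation}
with optimal value $r_*$. A point $x\in\Omega$ is an \emph{$\eps$-solution} if $\D(x)^2\le r_*^2+\eps^2$. This implies $\D(x)\le r_*+\eps$. The hard instances of Section 5 have $r_*=0$, so our main theorem holds for either notion of accuracy.

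\begin{Definition}
Let $a=(a_k)$ satisfy $a_1\ge a_2\ge\cdots\ge0$ and $R:=a_1>0$. An instance of type $a$ is a problem \eqref{prob} together with\\[1ex]
{\rm\bf(i)} a point $x_0\in\Omega$ within distance $R$ of some optimal solution;\\
{\rm\bf(ii)} for every $i$ and every $k$ with $a_k<R$, a flat (affine subspace) $A_{ik}$ of dimension at most $k$ such that $\Omega_i\subset A_{ik}+a_k\B$.
\end{Definition}

A method knows $a$, $\Omega$, $x_0$ and the flats. In one \emph{round}, it chooses $y_1,\ldots,y_m\in\R^n$ and receives the points $\Pi(y_i;\Omega_i)$. Computations with known data are free. Let $N_a(\eps)$ be the least number of rounds in which a deterministic method finds an $\eps$-solution of every instance of type $a$, for all $m$ and $n$. Put
$$H_a(\eps):=\sum_{k\ge1}\ln^+\frac{a_k}{k\eps},\qquad\text{where }\ln^+t:=\ln\max\{t,1\}.$$

We use three classical facts.

\medskip\noindent
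{\bf(F1)} (Gr\"unbaum's inequality; see \cite[Lemma 5.12]{lv}.) Each side of a hyperplane through the centroid of a log-concave probability density has probability at least $1/e$.

\noindent
{\bf(F2)} (The Khatri--\v Sid\'ak lemma; see \cite{sid}.) If $\gamma$ is a centered Gaussian measure, $W=-W$ is closed and convex, and $W'=\{\xi\mid|\la g,\xi\ra|\le t\}$, then $\gamma(W\cap W')\ge\gamma(W)\gamma(W')$.

\noindent
{\bf(F3)} A ball of radius $t\rho$ in $\R^l$ can be covered by at most $(1+2t)^l$ balls of radius $\rho$.

\section{Lower Models for Generalized Sylvester Problems}

Fix an instance of type $a$ and put $X:=\Omega\cap(x_0+R\B)$, so that $r_*=\min_X\D$. To \emph{query} $y$ means to perform the round $y_1=\cdots=y_m=y$. After this round we can solve the constrained Sylvester problem for points
$$v(y):=\min_{x\in X}\max_i\|x-\Pi(y;\Omega_i)\|^2.$$
Denote its minimizer by $\psi(y)$. This is the algorithm map of \cite{agnr} without smoothing. Clearly $\D(\psi(y))^2\le v(y)$.

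The projections also give lower bounds. Let $P_i$ be the intersection of all the sets $A_{ik}+a_k\B$ with $a_k<R$ and all the sets
$$\{q\mid\la y-\Pi(y;\Omega_i),\,q-\Pi(y;\Omega_i)\ra\le0\},$$
where $y$ runs over the points queried so far. Then $P_i$ is a known closed convex set containing $\Omega_i$. Define the \emph{lower model} and its minimum by
$$L(z):=\max_i d(z;P_i)^2,\qquad\ell:=\min_XL.$$
The function $L$ is convex, satisfies $L\le\D^2$, and can only increase as queries are made. Our first lemma is a form of Nesterov's gradient mapping inequality \cite[Section 2.3]{nes}.

\begin{Lemma}\label{map}
Once $y$ has been queried,
$$L(z)\ge v(y)+\|z-\psi(y)\|^2-\|z-y\|^2\quad\text{for all }z\in X.$$
\end{Lemma}
{\it Proof.} Let $p_i:=\Pi(y;\Omega_i)$. For $q\in P_i$,
$$\|z-q\|^2+\|z-y\|^2-\|z-p_i\|^2=\|z-q-y+p_i\|^2+2\la y-p_i,p_i-q\ra\ge0.$$
Hence $L(z)+\|z-y\|^2\ge\max_i\|z-p_i\|^2$. The right side is strongly convex with modulus $2$, so on $X$ it is at least $v(y)+\|z-\psi(y)\|^2$. \h

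The next proposition removes $m$ and $n$ from the problem by replacing $m$ unrelated flats with one.

\begin{Proposition}\label{flat}
At any time and for any $k\ge1$, the known data determine a flat $E$ with $\dim E\le2k$ such that
$$d(z;E)\le\sqrt2\,\big(\sqrt{L(z)-\ell}+2a_k\big)\quad\text{for all }z\in X.$$
\end{Proposition}
{\it Proof.} If $a_k=R$, take $E=\{x_0\}$. Otherwise let $\bar z$ minimize $L$ on $X$, and put $p_i:=\Pi(\bar z;P_i)$. The gradient of $d(\cdot;P_i)^2$ at $\bar z$ is $2(\bar z-p_i)$. By optimality, there are weights $\lambda_i\ge0$ with sum $1$, vanishing unless $\|\bar z-p_i\|^2=\ell$, such that
$$\sum_i\lambda_i\la\bar z-p_i,z-\bar z\ra\ge0\quad\text{for all }z\in X.$$
Fix $z\in X$ and put $h:=z-\bar z$, $q_i:=\Pi(z;P_i)$ and $e_i:=h-(q_i-p_i)$. The last inequality and \eqref{proj} give $\sum_i\lambda_i\la\bar z-p_i,e_i\ra\ge0$. Since $z-q_i=(\bar z-p_i)+e_i$, we obtain
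\begin{equation}\label{growth}
L(z)\ge\sum_i\lambda_i\|z-q_i\|^2\ge\ell+\sum_i\lambda_i\|e_i\|^2.
\end{equation}

Let $T_i$ be the orthogonal projector onto the subspace parallel to $A_{ik}$, and let $T:=\sum_i\lambda_iT_i$. Both $p_i$ and $q_i$ lie in $A_{ik}+a_k\B$, so $\|(I-T_i)h\|\le\|e_i\|+2a_k$. By Minkowski's inequality and \eqref{growth},
$$\la(I-T)h,h\ra=\sum_i\lambda_i\|(I-T_i)h\|^2\le\big(\sqrt{L(z)-\ell}+2a_k\big)^2.$$
The matrix $T$ does not depend on $z$, and it satisfies $0\preceq T\preceq I$ and $\operatorname{tr}T\le k$. Its eigenvectors with eigenvalue greater than $1/2$ therefore span a subspace $V$ of dimension at most $2k$, and $\la(I-T)h,h\ra\ge\frac12d(h;V)^2$. Take $E:=\bar z+V$. \h

\section{An Accelerated Distance Majorization Algorithm}

The flat of Proposition \ref{flat} changes as the model improves. We therefore work in phases, each with its own flat, and measure progress by a covering number that does not refer to the flat. For $0<\eps\le R$, put
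$$\delta_j:=(3/4)^{j/2}R,\qquad k_j:=\min\{k\ge1\mid a_k\le k\delta_j\},\qquad J:=\min\{j\ge0\mid\delta_j\le\eps\}.$$
Note that $1=k_0\le k_1\le\cdots$.

\medskip\noindent{\small{\bf Algorithm 1.}
\begin{center}
\begin{tabular}{|l|}
\hline
INPUT: an instance of type $a$, and $\eps\in(0,R]$\\
query $x_0$; set $x:=\psi(x_0)$, $u:=v(x_0)$\\
{\bf for} $j=0,\ldots,J-1$ {\bf do} \quad(phase $j$)\\
\quad set $\delta:=\delta_j$, $k:=k_j$, $\theta:=1/(32k)$, $Z_j:=\{z\in X\mid L(z)\le u\}$\\
\quad let $E_j$ be the flat of Proposition \ref{flat} for this $k$\\
\quad let $K$ be the projection of $Z_j$ onto $E_j$\\
\quad set $f(z):=\exp\big(-d(z;K)^2/(2k\delta^2)\big)$ and $Q:=\R^n$\\
\quad {\bf while} $u-\ell>\frac34\delta^2$ {\bf do}\\
\qquad set $c:=\int_Qzf(z)\,dz\big/\int_Qf(z)\,dz$\\
\qquad query $y:=(1-\theta)x+\theta c$, and update $L$ and $\ell$\\
\qquad {\bf if} $v(y)\le u-\theta\delta^2/8$, set $x:=\psi(y)$, $u:=v(y)$ \quad(descent step)\\
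\qquad {\bf else} set $Q:=Q\cap\{z\mid\la y-\psi(y),z-c\ra\le0\}$ \quad(cutting step)\\
\quad {\bf end while}\\
{\bf end for}\\
OUTPUT: $x$\\
\hline
\end{tabular}
\end{center}}

The formula for $y$ comes from Nesterov's method \cite{nes}, the phases from accelerated level methods \cite{lan}, and the choice of $c$ from the center of gravity method \cite{ny}. Up to scaling, $f$ is the integrand in Hadwiger's formula for the Wills functional \cite{had}.

At all times $x\in X$, $L(x)\le\D(x)^2\le u$ and $\ell\le r_*^2$. Thus $K$ is nonempty, compact and convex, and $f$ is log-concave and integrable. By (F1), $Q$ always has positive volume, so $c$ is well defined.

Let $u_j$ be the value of $u$ at the start of phase $j$. Define $u_J$, $Z_J$ and $E_J$ in the same way at termination. Then
\begin{equation}\label{gap}
u_j-\ell\le\delta_j^2\quad\text{from the start of phase $j$ onward}\qquad(0\le j\le J).
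\end{equation}
For $j=0$ this follows from Lemma \ref{map} with $y=x_0$, and for $j\ge1$ it follows from the loop test. Put $\rho_j:=k_j\delta_j$. Proposition \ref{flat} and \eqref{gap} give
\begin{equation}\label{thin}
d(z;E_j)\le\sqrt2\,(1+2k_j)\delta_j\le5\rho_j\quad\text{for all }z\in Z_j.
\end{equation}
During phase $j$ we follow the set
$$S:=\{z\in X\mid L(z)\le u_j-\delta^2/2\}\subset Z_j,$$
which shrinks as $L$ is updated.

\begin{Lemma}\label{steps}
Phase $j$ has the following properties.\\[1ex]
{\rm\bf(i)} It contains at most $64k$ descent steps.\\
{\rm\bf(ii)} After a cutting step that does not end the phase, $y\ne\psi(y)$ and the new half-space contains $S+2\sqrt k\,\delta\,\B$.\\
{\rm\bf(iii)} Whenever the loop test holds, $S$ is nonempty, and a translate of $3S$ contains $\{z\in X\mid L(z)\le u_j\}$.
\end{Lemma}
{\it Proof.} When the loop test holds, \eqref{gap} and $u\le u_j$ imply
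\begin{equation}\label{test}
u>u_j-\tfrac14\delta^2\quad\text{and}\quad\ell<u_j-\tfrac34\delta^2.
\end{equation}
Each descent step lowers $u$ by at least $\delta^2/(256k)$, so the first inequality proves (i). By the second, a minimizer $\bar z$ of $L$ on $X$ lies in $S$. So does $\frac23\bar z+\frac13z$ for every $z\in X$ with $L(z)\le u_j$, by convexity. This proves (iii).

For (ii), put $g:=(y-\psi(y))/\theta$. The updated set $S$ is nonempty by (iii). Take $z\in S$ and let $z_\theta:=(1-\theta)x+\theta z\in X$. Convexity and \eqref{test} give
$$L(z_\theta)\le(1-\theta)u+\theta(u_j-\delta^2/2)\le u-\theta\delta^2/4.$$
On the other hand, $z_\theta-y=\theta(z-c)$ and $z_\theta-\psi(y)=\theta(z-c+g)$. Since the step is not a descent step, Lemma \ref{map} gives
$$L(z_\theta)>u-\theta\delta^2/8+\theta^2\big(2\la g,z-c\ra+\|g\|^2\big).$$
Comparing the two estimates, we find
$$2\la g,c-z\ra>\|g\|^2+4k\delta^2\ge4\sqrt k\,\delta\,\|g\|,$$
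which proves (ii). \h

Let $\nu_j$ be the least number of closed balls of radius $6\rho_j$ that cover $Z_j$. Let $t_j$ be the number of cutting steps of phase $j$ that do not end the phase.

\begin{Lemma}\label{cover}
Every phase terminates, and $\nu_{j+1}\le e^{42k_{j+1}}(2/3)^{t_j}\nu_j$.
\end{Lemma}
{\it Proof.} Write $E=E_j$, $\rho=\rho_j$ and $s=\sqrt k\,\delta$, so that $\rho^2=ks^2$. For a vector $\xi$, let $\xi'$ and $\xi''$ be its components parallel and orthogonal to $E$. Let $\mu$ be the measure with density $(2\pi s^2)^{-n/2}f$, and let $\gamma$ be the centered Gaussian measure with covariance $s^2I$. Consider a moment when the loop test holds and $t$ cutting steps have been made in the phase. We bound $\mu(Q)$ from both sides.

The set $K$ is covered by $\nu_j$ balls of $E$ of radius $6\rho$. If $b$ is the center of one of them, then the squared distance from $b+\xi$ to that ball is
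$$\|\xi''\|^2+\max\{\|\xi'\|-6\rho,0\}^2\ge\|\xi''\|^2+\tfrac12\|\xi'\|^2-36\rho^2.$$
Integrating and using $\dim E\le2k$, we get $\mu(\R^n)\le2^ke^{18k}\nu_j$. By (F1),
\begin{equation}\label{above}
\mu(Q)\le(1-1/e)^t\,2^ke^{18k}\nu_j.
\end{equation}

Choose a maximal family $z_1,\ldots,z_M\in S$ with mutual distances greater than $14\rho$. By \eqref{thin}, their projections onto $E$ are more than $4\rho$ apart. Let $W$ consist of all $\xi$ such that $\|\xi'\|\le2\rho$ and $|\la g,\xi\ra|\le2s\|g\|$ for the normals $g$ of the $t$ cuts. The sets $z_l+W$ are disjoint, and they lie in $Q$ by Lemma \ref{steps}(ii).

Markov's inequality gives $\gamma(\|\xi'\|\le2\rho)\ge1/2$, and each of the $t$ slabs has measure greater than $0.95$. Hence $\gamma(W)\ge\frac12(0.95)^t$ by (F2). With $h_l:=z_l-\Pi(z_l;E)$, we have $d(z_l+\xi;K)\le\|h_l+\xi\|$ and $\|h_l\|\le5\rho$. Since $W$ is symmetric,
$$\mu(z_l+W)\ge e^{-\|h_l\|^2/(2s^2)}\int_W\cosh\frac{\la h_l,\xi\ra}{s^2}\,d\gamma(\xi)\ge\tfrac12e^{-25k/2}(0.95)^t.$$
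Summing over $l$ and comparing with \eqref{above} yields
\begin{equation}\label{pack}
1\le M\le e^{32k}(2/3)^t\nu_j.
\end{equation}
So $t$ is bounded, and the phase terminates by Lemma \ref{steps}(i).

We claim that $Z_{j+1}$ is covered by at most $e^{32k}(2/3)^{t_j}\nu_j$ balls of radius $42\rho$. If the phase has no steps, this follows from $Z_{j+1}=Z_j$. Otherwise apply \eqref{pack} just before its last step, when $t=t_j$. At that moment $S$ is covered by $M$ balls of radius $14\rho$, and $L\le u_j$ on $Z_{j+1}$. Lemma \ref{steps}(iii) proves the claim.

Finally, $42\rho_j\le49\rho_{j+1}$. By (F3), the projection of each covering ball onto $E_{j+1}$ is covered by at most $99^{2k_{j+1}}\le e^{10k_{j+1}}$ balls of radius $\rho_{j+1}$. By \eqref{thin}, the concentric balls of radius $6\rho_{j+1}$ cover $Z_{j+1}$. \h

\begin{Theorem}\label{upper}
For $0<\eps\le R$, Algorithm 1 finds an $\eps$-solution of every instance of type $a$ in at most $2400\,H_a(\eps/2)$ rounds.
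\end{Theorem}
{\it Proof.} By \eqref{gap}, the output satisfies $\D(x)^2\le u_J\le\ell+\delta_J^2\le r_*^2+\eps^2$.

Since $\nu_0=1\le\nu_J$, multiplying the inequalities of Lemma \ref{cover} gives $\sum_{j<J}t_j\le104\sum_{j=1}^Jk_j$. The number of rounds is therefore at most
$$1+\sum_{j<J}(64k_j+t_j+1)\le1+169\sum_{j=1}^Jk_j.$$
There are exactly $k_j-1$ indices $k$ with $a_k/k>\delta_j$, and $k_j\le2(k_j-1)$ for $j\ge1$. Now fix $k$, and consider those $j\in\{1,\ldots,J\}$ for which $a_k/k>\delta_j$. The corresponding intervals $(\delta_{j+1},\delta_j)$ are disjoint and lie in $(\eps/2,a_k/k)$. As $\ln(\delta_j/\delta_{j+1})>1/7$, there are at most $7\ln^+(2a_k/(k\eps))$ of them. Hence $\sum_{j=1}^Jk_j\le14H_a(\eps/2)$. The result follows because $H_a(\eps/2)\ge\ln2$. \h

\section{Lower Bounds for Generalized Sylvester Problems}

In this section $m=2$, $\Omega=\R^n$ and $x_0=0$. Given a box $B\subset\R^n$, we call a deterministic method \emph{successful on $B$} if it finds an $\eps$-solution whenever the targets are intersecting compact convex subsets of $B$.

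We use a resisting oracle in the sense of \cite{ny}, which answers the queries one at a time. Let $I_i$ be the set of answers given so far for target $i$. Let $O$ be the set of all $z\in B$ such that $\la y-p,z-p\ra\le0$ for every earlier query $y$, to either target, and its answer $p$. To answer a query $y$ to target $i$, the oracle chooses a nonempty compact convex set $Y\subset O$ and returns
\begin{equation}\label{rule}
p:=\Pi\big(y;\operatorname{conv}(I_i\cup Y)\big).
\end{equation}
By \eqref{proj}, the updated set $O$ still contains $Y$.

\begin{Lemma}\label{resist}
Let a method be successful on $B$ in $N$ rounds. Run it with answers of the form \eqref{rule}, and then submit its output as a query to both targets, making $2N+2$ queries in all. Then the last two answers are at most $2\eps$ apart.
\end{Lemma}
{\it Proof.} Define $O_i\supset O$ in the same way as $O$, using only the queries to target $i$. By \eqref{proj} and induction, $I_i\subset O_i$. At any stage, choose $z\in O$ and put $\Omega_i:=\operatorname{conv}(I_i\cup\{z\})$. These sets intersect, and $I_i\subset\Omega_i\subset O_i$. By \eqref{proj}, every answer given is the true projection onto $\Omega_i$. For the pair obtained at the last stage we have $r_*=0$, so the output is within $\eps$ of both of its projections. \h

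We begin in the plane.

\begin{Proposition}\label{plane}
If a method is successful on $[-R/2,R/2]^2$ in $N$ rounds, then $\ln(R/(2\eps))\le9(N+1)$.
\end{Proposition}
{\it Proof.} The oracle maintains affine coordinates $(s,t)$ in which
\begin{equation}\label{inv}
[-1,1]^2\subset O,\qquad I_1\subset\{t\ge|s|+1\},\qquad I_2\subset\{-t\ge|s|+1\}.
\end{equation}
Initially a point $z$ has coordinates $2z/R$. Projections always refer to the original metric.

By symmetry, suppose that target $1$ is queried. Take $Y=[-1,1]\times[0,1]$. The answer $p$ has $t\ge0$, and after a reflection we may assume that it has $s\ge0$. Introduce the new coordinates
$$s':=8s+4,\qquad t':=64t+32s+8.$$
If $|s'|,|t'|\le1$, then $-5/8\le s\le-3/8$ and $64t=t'-4s'+8\in[3,13]$. So the new square lies in $Y$, and hence in the updated $O$. At $p$ we have $t'\ge32s+8\ge|s'|+1$. The earlier points of $I_1$ and $I_2$ satisfy $\pm t'\ge32|s|+56\ge|s'|+1$, with the respective signs. Thus \eqref{inv} is restored.

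The linear part of each coordinate change has norm at most $72$. After $2N+2$ queries, \eqref{inv} shows that $I_1$ and $I_2$ are at distance at least $72^{-(2N+2)}R$. Now apply Lemma \ref{resist}. \h

In higher dimensions the oracle keeps two candidates: a point that could belong to both targets, and a hyperplane that separates their answers. We measure the room left for each by Vaidya's volumetric barrier \cite{vai}. For an open polyhedron $U=\{z\mid\la g_j,z\ra<\beta_j\text{ for all }j\}$, a matrix $G_0\succeq0$ and a point $x\in U$, define
\begin{equation}\label{barrier}
G(x):=G_0+\sum_j\frac{g_jg_j^T}{(\beta_j-\la g_j,x\ra)^2}.
\end{equation}
Our polyhedra are bounded, so $G(x)$ is positive definite. Write $\|\xi\|_G:=\la G\xi,\xi\ra^{1/2}$. The following estimates are of a standard type.

\begin{Lemma}\label{vol}
For each $x\in U$ there is a linear function $\phi$ such that $\|\xi\|_{G(x)}\le1/2$ implies $x+\xi\in U$,
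$$\tfrac49G(x)\preceq G(x+\xi)\preceq4G(x),\qquad\ln\det G(x+\xi)\le\ln\det G(x)+\phi(\xi)+2.$$
\end{Lemma}
{\it Proof.} Put $G:=G(x)$, $\hat g_j:=g_j/(\beta_j-\la g_j,x\ra)$ and $t_j:=\la\hat g_j,\xi\ra$. Then $\sum_jt_j^2\le1/4$. The $j$th slack is multiplied by $1-t_j\in[1/2,3/2]$, which gives the first two assertions. The numbers $\omega_j:=\|\hat g_j\|_{G^{-1}}^2$ lie in $[0,1]$, and $(1-t)^{-2}-1\le2t+8t^2$ for $|t|\le1/2$. By concavity, the increase of $\ln\det G$ is at most
$$\operatorname{tr}\big(G^{-1}(G(x+\xi)-G)\big)=\sum_j\omega_j\big((1-t_j)^{-2}-1\big)\le2\sum_j\omega_jt_j+2.$$
Take $\phi(\xi):=2\sum_j\omega_jt_j$. \h

\begin{Proposition}\label{high}
Let $n\ge8$ and $a_n>0$. Put $b_k:=\min\{a_k,a_7\}$ and
$$B:=\{z\in\R^n\mid|z_k|\le b_k/\sqrt n\text{ for all }k\}.$$
If a method is successful on $B$ in $N$ rounds, then
$$\sum_{k=8}^n\ln\frac{a_k}{64n\eps}\le60(N+1).$$
\end{Proposition}
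{\it Proof.} Let $U$ be defined by the inequalities of $O$ made strict, omitting the trivial ones with $y=p$. Let $U'$ consist of all $w\in\R^n$ such that
$$|w_k|<1/\sqrt n\ \text{ for all }k,\qquad\la w,p\ra<-\eps\ \text{ for }p\in I_1,\qquad\la w,p\ra>\eps\ \text{ for }p\in I_2.$$
The oracle maintains $x\in U$ and $w\in U'$. Since $\|w\|<1$, any point of $I_1$ and any point of $I_2$ are then more than $2\eps$ apart.

Let $G$ and $F$ be the matrices \eqref{barrier} of $U$ at $x$ and of $U'$ at $w$. Their constant terms $G_0$ and $F_0$ are chosen by the oracle. Let $s_1\ge\cdots\ge s_n$ be the singular values of $G^{-1/2}F^{-1/2}$. The singular value decomposition provides a $G$-orthonormal basis $(\xi_k)$ and an $F$-orthonormal basis $(\zeta_k)$ with $\la\xi_k,\zeta_k\ra=s_k$ and $\la\xi_k,\zeta_l\ra=0$ for $k\ne l$. Put
$$\Phi:=\ln\det G+\ln\det F=-2\sum_k\ln s_k,\qquad\Gamma:=\max\{s_1,\|w\|_{G^{-1}},\|x\|_{F^{-1}}\}.$$
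Initially $x=w=0$ and $G_0=F_0=0$, so $s_k=b_k/(2n)$. We use two operations.

\medskip\noindent
\emph{Additions.} Adding a positive semidefinite matrix to $G$ or $F$ does not increase $\Gamma$. If that matrix has rank at most one, then the new $s_k$ is at least the old $s_{k+1}$, by interlacing of eigenvalues.

\medskip\noindent
\emph{Moves.} We can change $\la w,x\ra$ by any amount of absolute value at most $s_2/4$ so that $\Phi$ increases by at most $4$, each $s_k$ decreases by a factor of at most $4$, and $\Gamma$ increases by a factor of at most $9/4$. To see this, replace $(x,w)$ by $(x+\xi,w+\zeta)$, where
$$\xi=\alpha_1\xi_1+\alpha_2\xi_2,\qquad\zeta=\pm(\alpha_1\zeta_1+\alpha_2\zeta_2),$$
and the sign is that of the desired change. The equation $\la w,\xi\ra+\la\zeta,x\ra=0$ holds for all $\alpha$ on some line through the origin of $\R^2$. On this line the change equals $\pm(s_1\alpha_1^2+s_2\alpha_2^2)$, so the desired value is attained with $\|\alpha\|\le1/2$. Replacing $\alpha$ by $-\alpha$ if necessary, we make the sum of the two linear terms from Lemma \ref{vol} nonpositive. The three assertions now follow from that lemma and the bounds $\|\zeta\|_{G^{-1}},\|\xi\|_{F^{-1}}\le s_1/2$.

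\medskip
Each answered query is assigned a scale. Before a query, we require
\begin{equation}\label{state}
\la w,x\ra=0\quad\text{and}\quad\Gamma\le6\sigma',
\end{equation}
where $\sigma'$ is the previous scale. Initially $\sigma'=\sigma_0:=a_7/(2n)$. Put $\sigma:=s_6$. If $\sigma<32\eps$, the oracle stops. Otherwise $\sigma$ is the new scale, and the oracle proceeds in four steps. We describe them for a query $y$ to target $1$; for target $2$, reverse the signs of the pairings with $w$.

\medskip\noindent
\emph{Step 1.} Add $\sum_{k\le5}(s_k^2/\sigma^2-1)G\xi_k\xi_k^TG$ to $G_0$. This makes $s_1=\cdots=s_6=\sigma$ and increases $\Phi$ by at most $10\ln(6\sigma'/\sigma)$. Then add $ww^T/\sigma^2$ to $G_0$ and $xx^T/\sigma^2$ to $F_0$. Since $\sigma\le6\sigma'$, this increases $\Phi$ by at most
$$2\ln\big(1+(6\sigma'/\sigma)^2\big)\le4\ln(6\sigma'/\sigma)+2\ln2.$$
Now $\Gamma\le\sigma\le s_4$.

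\medskip\noindent
\emph{Step 2.} Move so that $\la w,x\ra=-\sigma/16$. Now $\Gamma\le9\sigma/4$ and $s_4\ge\sigma/4$.

\medskip\noindent
\emph{Step 3.} Let $\kappa:=1/200$, and answer by \eqref{rule} with $Y:=\{x+\xi\mid\|\xi\|_G\le\kappa\}\subset U$. For $q\in Y$ and $\|\zeta\|_F\le\kappa$,
$$\la w+\zeta,q\ra\le-\sigma/16+(2\kappa+\kappa^2)\Gamma\le-\sigma/32\le-\eps.$$
The bound $\la w+\zeta,q\ra\le-\eps$ also holds for $q\in I_1$, because $w+\zeta\in U'$. Hence it holds for the answer $p$, and in particular $p\ne0$. Maximizing over $\zeta$, and applying \eqref{proj} to the points of $Y$, we get
$$-\eps-\la w,p\ra\ge\kappa\|p\|_{F^{-1}},\qquad\la y-p,p-x\ra\ge\kappa\|y-p\|_{G^{-1}}.$$
So $x$ and $w$ lie in the updated polyhedra. Each of the at most two new inequalities causes a rank-one addition that increases $\Phi$ by at most $\ln(1+\kappa^{-2})<11$. Now $s_2\ge\sigma/4$.

\medskip\noindent
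\emph{Step 4.} Move so that $\la w,x\ra=0$, which is possible because $\sigma/16\le s_2/4$. Then $\Gamma\le(9/4)^2\sigma\le6\sigma$, so \eqref{state} holds for the next query.

\medskip
The four steps increase $\Phi$ by at most
$$14\ln(6\sigma'/\sigma)+2\ln2+30\le14\ln(\sigma'/\sigma)+60.$$
By Lemma \ref{resist}, the oracle must stop after answering some number $T\le2N+1$ of queries. Let $\sigma'$ be the last scale. The logarithms telescope, and the first seven singular values were initially equal to $\sigma_0$. At the stop we therefore have
$$\Phi\le-14\ln\sigma'-2\sum_{k=8}^n\ln\frac{a_k}{2n}+60T.$$
At the same moment $s_k\le6\sigma'$ for $k\le7$ and $s_k<32\eps$ for $k\ge8$, so
$$\Phi\ge-14\ln(6\sigma')-2(n-7)\ln(32\eps).$$
The terms in $\sigma'$ cancel, and the sum in the statement is at most $30T+7\ln6\le60(N+1)$. \h

We can now prove the main result, which makes \eqref{intro2} precise.

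\begin{Theorem}\label{main}
For every sequence $R=a_1\ge a_2\ge\cdots\ge0$ and every $0<\eps\le R$,
$$\frac1{123}H_a(200\eps)-1\le N_a(\eps)\le2400\,H_a(\eps/2).$$
The lower bound holds already for two intersecting compact targets and $\Omega=\R^n$.
\end{Theorem}
{\it Proof.} The upper bound is Theorem \ref{upper}. The boxes of Propositions \ref{plane} and \ref{high} lie in $R\B$. For every $k$, they also lie within distance $a_k$ of the span of the first $\min\{k,n\}$ coordinate vectors. With these fixed flats, all the instances considered there have type $a$. So both propositions apply with $N=N_a(\eps)$.

By Proposition \ref{plane}, the first seven terms of $H_a(200\eps)$ sum to at most $63(N+1)$. If a later term is positive, let $n$ be the index of the last positive term. Since $\sum_{k=8}^n\ln(n/k)\le\int_7^n\ln(n/t)\,dt\le n-7$ and $200>64e$, Proposition \ref{high} gives
$$\sum_{k=8}^n\ln\frac{a_k}{200k\eps}\le\sum_{k=8}^n\ln\frac{a_k}{64n\eps}\le60(N+1).$$
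Hence $H_a(200\eps)\le123(N+1)$. \h

\section{Low-Dimensional Targets and Further Examples}

\begin{Corollary}\label{dim}
There is an absolute constant $c_0>0$ with the following property. Let $\Delta\ge2$ and $0<\eps\le c_0R$. For problems in which each target lies in a given flat of dimension at most $\Delta$, the optimal number of rounds is within absolute constant factors of $\Delta\ln(1+R/(\Delta\eps))$.
\end{Corollary}
{\it Proof.} Take $a_k=R$ for $k<\Delta$ and $a_k=0$ for $k\ge\Delta$. For $\tau\ge2$,
$$H_a(R/\tau)=\sum_{k<\Delta}\ln^+(\tau/k)\le\int_0^\Delta\ln^+(\tau/t)\,dt.$$
The integral equals $\tau$ if $\tau\le\Delta$, and $\Delta(1+\ln(\tau/\Delta))$ otherwise. Conversely, if $\tau\le2\Delta$, then at least $\tau/4$ terms of the sum are at least $\ln2$. If $\tau>2\Delta$, then all $\Delta-1$ terms are at least $\ln(\tau/\Delta)$. So the sum has order $\Delta\ln(1+\tau/\Delta)$. This expression changes by a bounded factor when $\tau$ does, and it tends to infinity with $\tau$ uniformly in $\Delta$. Apply Theorem \ref{main}. \h

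If random queries are allowed, the flats need not be given.

\begin{Proposition}
If every target has dimension at most $\Delta$, then $2\Delta+1$ rounds suffice to find all their affine hulls with probability one.
\end{Proposition}
{\it Proof.} We treat all targets in parallel. The first round gives a point $b\in\Omega_i$. Let $A$ be the affine hull of the answers obtained so far for this target. Draw a standard Gaussian vector $\xi$ in the orthogonal complement of $A-b$, and project $b+\xi$ and $b-\xi$ onto $\Omega_i$. An answer lying in $A$ must equal $b$, because $b$ is the point of $A$ nearest to $b\pm\xi$. If both answers equal $b$, then $\xi$ is orthogonal to $\Omega_i-b$ by \eqref{proj}. This has probability zero unless $\Omega_i\subset A$. So $\Delta$ repetitions suffice. \h

\begin{Remark}{\rm
{\bf(i)} The condition $\Delta\ge2$ in Corollary \ref{dim} is necessary. If $\Omega_i$ lies on a given line, then $X$ projects onto a segment of that line. The projections of its two endpoints onto $\Omega_i$ determine $\Pi(\cdot;\Omega_i)$ on all of $X$. Thus two rounds solve the problem exactly.\\[1ex]
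{\bf(ii)} The lower bound of Corollary \ref{dim} persists for any prescribed optimal radius $r>0$. Replace an intersecting pair by $\Omega_1\times\{r\}$ and $\Omega_2\times\{-r\}$. The dimensions of the targets and the information given by projections are unchanged, and now $r_*=r$. Averaging the two squared distances shows that the first $n$ coordinates of an $\eps$-solution form a $\sqrt2\,\eps$-solution for the original pair.
}\end{Remark}

\begin{Example}{\rm
Distance majorization alone does not attain these bounds. Take the two segments $\{t(\cos\alpha,\pm\sin\alpha)\mid0\le t\le R\}$ in the plane, and let $x_0=(R,0)$. For two targets, the surrogate of \cite{agnr} is strictly convex and symmetric about the midpoint of the two projections. This midpoint is therefore its minimizer, whatever the smoothing parameter. With exact inner solutions, $N$ rounds give $x_N=(R\cos^{2N}\alpha,0)$. If $\sin^2\alpha=1/(2N)$, then
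$$\D(x_N)=R\cos^{2N}\alpha\,\sin\alpha\ge R/\sqrt{8N},\qquad\text{while }r_*=0.$$
So that algorithm can need on the order of $R^2/\eps^2$ rounds for two segments. Algorithm 1 needs $O(\ln(2R/\eps))$ rounds for any number of segments in any dimension.
}\end{Example}

\begin{Example}{\rm
Let $a_k=Rk^{-\alpha}$ with $\alpha\ge0$ fixed. This type includes ellipsoids with arbitrary given centers and axes whose $k$th largest semiaxes are at most $a_k$. Theorem \ref{main} shows that, as $\eps\to0$, the optimal number of rounds has order
$$(R/\eps)^{1/(1+\alpha)}.$$
The case $\alpha=0$ puts no restriction on the targets and recovers Nesterov's rate. Every $\alpha>0$ improves the exponent, even though each target may be full-dimensional. For the geometric decay $a_k=2^{1-k}R$, the optimal order is $\ln^2(R/\eps)$.
}\end{Example}

\section{Concluding Remarks}

The widths of the individual targets determine the worst-case number of projection rounds for the smallest intersecting ball problem, uniformly in the number of targets and the ambient dimension. Our results count projections only. Algorithm 1 uses exact centroids and exact solutions of auxiliary convex problems, and we make no claim about its running time. The lower bound is proved for deterministic methods. We do not know whether it extends to randomized ones, or whether the order \eqref{intro1} can be attained from evaluations of $\psi$ and $v$ alone, without knowledge of the flats.

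\end{document}
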